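# Branching Cannot Replace Voting: the Size of Boosted Oblique Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

An oblique decision tree can boost in two places: inside each split, which combines $k$ weak hypotheses, and across its $s$ leaves. We ask how small the best such tree can be. For real-valued weak hypotheses of edge $\gamma$, and $k$ below $\gamma^{-2}$ by a polylogarithmic factor, we prove that error $\epsilon$ costs
$$k\ln s=\widetilde\Theta\big(\gamma^{-2}\ln(1/\epsilon)\big)$$
in the worst case. The lower bound holds for every tree, whatever its shape, its coefficients and its reuse of hypotheses. It extends to ensembles, and it is exponentially larger than the bound obtained from depth. It follows from a new inequality on the Gaussian measure of polyhedra with sparse facets, which does not depend on the number of facets.

## 1 Introduction

Boosting assembles an accurate classifier from hypotheses that have only a small edge $\gamma$ over random guessing. The cost depends on how they are assembled. A vote reaches error $\epsilon$ with $O(\gamma^{-2}\ln(1/\epsilon))$ hypotheses, which is optimal [Freund, 1995]. A decision tree that tests one hypothesis per node may need a size exponential in this quantity [Kearns and Mansour, 1999]. Between the two lie oblique decision trees, whose splits are linear combinations [Breiman *et al.*, 1984]. [Henry *et al.*, 2007] grow both the splits and the tree by boosting. They state, with the proof omitted, that a complete tree with $s$ leaves and $k$ hypotheses per split suffices once $k\ln s$ is of order $\gamma^{-2}\ln(1/\epsilon)$.

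Is this exchange rate a property of their algorithm, or of oblique trees themselves? In particular, could a tree of polynomial size work with splits much sparser than a full vote? Sparse splits are common in practice [Tomita *et al.*, 2020], and convergence rates for oblique trees are available [Cattaneo *et al.*, 2024; Chi, 2025], but we know of no answer. Counting the hypotheses read along a path, as in [Freund, 1995], gives *depth* $\Omega(\ln(1/\epsilon)/(k\gamma^2))$. This settles complete trees only, since an unbalanced tree may have barely more leaves than levels.

We show that the exchange rate belongs to the representation: up to logarithmic factors, the same quantity bounds the *logarithm* of the size of every tree. Section 2 fixes notation, Section 3 states the results, Section 4 discusses the method and its consequences, and Section 5 concludes. The proofs are collected in an appendix.

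## 2 Definitions and problem statement

We write $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $\bar x$ for the mean of the coordinates of $x$. The letter $C$ denotes a universal constant that may change at each occurrence. The constants $C_0,C_1,C_2$ are universal and fixed. Throughout, $n\ge3$ and $\ell=\ln n$.

A *sample* is a finite weighted set of examples $(x,y)$ with $y\in\{-1,+1\}$. We use the weak learning assumption of [Henry *et al.*, 2007].

> **(WLA)** Given any distribution $w$ on any part of the sample, the weak learner returns a real-valued $h$ with $|E_w[yh(x)]|\ge\gamma\max|h|>0$, the maximum being over that part.

A sample in $[-1,1]^n$ *has margin* $\gamma$ if $y\bar x\ge\gamma$ for all its examples. By averaging over the coordinates, the WLA then holds with the variables $x_1,\dots,x_n$ as weak hypotheses.

A *$k$-ODT* is a binary tree whose leaves carry predictions and whose internal nodes compare a linear combination of at most $k$ weak hypotheses with a threshold. A *$k$-sparse polyhedron* is an intersection of finitely many halfspaces of $\mathbb R^n$, each involving at most $k$ variables. When the weak hypotheses are the variables, the leaves of a $k$-ODT partition $\mathbb R^n$ into $k$-sparse polyhedra.

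Our problem is to find how many leaves a $k$-ODT needs, in the worst case under the WLA, to have weighted error at most $\epsilon$.

## 3 The exchange rate

Our main result is a lower bound that makes no assumption on how the tree is built.

**Theorem 1** *Let $0<\gamma\le1$, $0<\epsilon\le1/100$ and $n=\lceil\gamma^{-2}\ln(1/\epsilon)\rceil$. Suppose that $1\le k\le1/(C_0\gamma^2\ln^7n)$. There is a sample in $[-1,1]^n$ with margin $\gamma$ on which every $k$-ODT over the variables, with $s$ leaves and error at most $\epsilon$, satisfies*
$$k\ln s\ \ge\ \frac{\ln(1/\epsilon)}{C_0\,\gamma^2\ln^7n}. \tag{1}$$

The next theorem shows that (1) is tight up to logarithmic factors. It is a version of the guarantee stated by [Henry *et al.*, 2007], with optimized thresholds and one more logarithm. We prove it so as not to depend on an omitted proof.

**Theorem 2** *Assume the WLA, $k\gamma^2\le1$ and $0<\epsilon<1$. Let $T,D$ be positive integers with*
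$$T\,D\,k\ \ge\ \frac{6\ln(1/\epsilon)}{\gamma^2}\,\ln\frac{15}{k\gamma^2}.$$
*Then the sign of some sum of $T$ real-valued $k$-ODTs of depth at most $D$ has error at most $\epsilon$.*

To compare the two, take $T=1$, fix $\epsilon$, and let $k=\gamma^{-2+a}$ with $0<a\le2$. The optimal size is then $\exp(\gamma^{-a+o(1)})$. Size polynomial in $1/\gamma$ requires $k=\Omega(\gamma^{-2}/\ln^8(1/\gamma))$, so some split must be nearly as large as a complete vote.

Theorem 1 comes from an inequality about a single leaf. Let
$$W=Z+\zeta\mathbf 1,\qquad Z\sim\mathcal N(0,I_n),\quad \zeta\sim\mathcal N(0,1/n)\ \text{ independent}.$$

**Theorem 3** *Let $A\subseteq\mathbb R^n$ be a $k$-sparse polyhedron and $r>0$. Put $\Lambda=C_1k\ln^6n$ and $\alpha=\Lambda r^2$. Then*
$$\sqrt{\Pr[W+r\mathbf 1\in A]\,\Pr[W-r\mathbf 1\in A]}\ \ge\ e^{-\alpha}\,\Pr\big[\sqrt{1+\alpha}\,W\in A\big]^{1+\alpha}. \tag{2}$$

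For the dense halfspace $\{\bar x\ge0\}$, inequality (2) needs $\alpha$ of order $nr^2$. Sparsity replaces $n$ by about $k$, even if $A$ involves all the variables and has arbitrarily many facets.

## 4 Discussion

### 4.1 Long paths and shared variables

Two things make size harder to bound than depth. First, a decision list whose $s$ tests each fire with probability $1/s$ can read about $ks$ variables on a typical input, so long paths cannot be cut. Second, tests may share variables. Conditioning on a path then creates dependence, and one sparse test can reveal information about many variables that it does not read.

Our proof ignores the order of the tests and studies the Gaussian measure conditioned on one leaf. We gradually reveal the noise $Z$, and we reveal a variable $W_i$ exactly as soon as the leaf constrains it noticeably. Sparsity ensures that the effect of the leaf on the other variables fades at almost the fastest possible rate. An entropy count then shows that the exact revelations say little about $\zeta$.

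The gradual process is stochastic localization [Eldan, 2013], and its entropy accounting is close to [Eldan, 2020]. Conditioning to remove dependence is an idea found in [Raghavendra and Tan, 2012]. The matrix $K$ in the proof is a centered, normalized form of the convex influences of [De *et al.*, 2022]. The deepest external input is a Gaussian comparison theorem of [Bizeul and Klartag, 2025]. The form of (2) and the interpolation that yields it follow reverse hypercontractivity [Borell, 1982].

### 4.2 Ensembles and decision graphs

[Henry *et al.*, 2007] also propose composite classifiers, such as linear combinations of oblique trees. Any function of the leaves reached in $T$ trees of size $s$ is computed by one tree of size $s^T$, obtained by running the trees in turn. This gives the following.

**Corollary 1** *On the sample of Theorem 1, any aggregation of $T$ $k$-ODTs with at most $s$ leaves each, with error at most $\epsilon$, satisfies*
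$$T\,k\ln s\ \ge\ \frac{\ln(1/\epsilon)}{C_0\gamma^2\ln^7n}.$$

By Theorem 2, only the product of the three budgets $T$, $k$ and $\ln s$ matters in the worst case, up to logarithmic factors. By unfolding, (1) also holds for branching programs with $k$-sparse tests, with $s$ the number of paths. Their number of nodes can be exponentially smaller [Mansour and McAllester, 2002].

### 4.3 Approximating a dense hyperplane

For a Boolean decision tree with $s$ leaves, the linear Fourier coefficients sum to at most $\sqrt{\log_2s}$ [O'Donnell and Servedio, 2007]. A related square-root bound is known for the sensitivity of a single intersection of halfspaces [Kane, 2014]. Theorem 3 gives a Gaussian counterpart for whole oblique trees.

**Corollary 2** *If $f:\mathbb R^n\to[-1,1]$ is computed by a $k$-ODT over the variables with $s$ leaves, then*
$$\sum_{i=1}^n\big|E[f(Z)Z_i]\big|\ \le\ C\sqrt{k\ln(es)}\;\ln^3n.$$

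If $f(Z)=\mathrm{sign}(\bar Z)$ with probability at least $0.9$, then by Cauchy–Schwarz the left side is at least $(\sqrt{2/\pi}-2\sqrt{0.1})\sqrt n$. So approximating one dense hyperplane on standard Gaussian data takes $\exp(\widetilde\Omega(n/k))$ leaves.

## 5 Conclusion

Up to logarithmic factors, dividing the number of hypotheses per split by some factor multiplies the logarithm of the worst-case tree size by the same factor. No induction algorithm, pruning rule or global optimization avoids this.

Three points remain open. We have not optimized the logarithms. Theorem 1 does not cover $k>1/(C_0\gamma^2\ln^7n)$. Finally, the proof uses convexity, and hence real-valued weak hypotheses. We do not prove the same lower bound for learners restricted to $\pm1$-valued hypotheses, such as stumps.

## 6 Appendix

### 6.1 States

A *state* consists of a nondegenerate Gaussian measure $\Gamma$ on $\mathbb R^d$ and a polyhedron $A$ with nonempty interior. Let $\xi\sim\nu=\Gamma(\cdot\mid A)$. In *whitened* coordinates, where $\Gamma$ has covariance $I$, define
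$$\Sigma=\mathrm{Cov}(\xi),\qquad K=I-\Sigma,\qquad R=\operatorname{tr}K,\qquad G=\mathrm{Ent}(\Gamma)-\mathrm{Ent}(\nu),$$
where $\mathrm{Ent}$ is differential entropy. The numbers $R$ and $G$ do not depend on the choice of whitened coordinates.

We use the following known facts, in which $g$ is a standard Gaussian vector.

* **(F1)** $0\preceq K\preceq I$, and marginals of log-concave functions are log-concave [Brascamp and Lieb, 1976].
* **(F2)** For $1$-Lipschitz $\phi$ and $t\ge0$, $\Pr[\phi(\xi)>E\phi(\xi)+t]\le e^{-t^2/2}$. The same holds for $g$ [Ledoux, 2001].
* **(F3)** For convex $\phi$, $E\phi(\xi-E\xi)\le E\phi(g)$ [Hargé, 2004].
* **(F4)** If $|b_i-b_j|\le|a_i-a_j|$ for all $i,j$, then $E\max_j\langle b_j,g\rangle\le E\max_j\langle a_j,g\rangle$ (Sudakov–Fernique). A log-concave real variable $X$ satisfies $(EX^2)^{1/2}\le CE|X|$ (Borell). See [Artstein-Avidan *et al.*, 2015].
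* **(F5)** Let $X$ be a centered log-concave vector in $\mathbb R^d$ with covariance $I$. Let $\|\cdot\|$ be a *gauge*, that is, a finite, nonnegative, convex, positively homogeneous function. Then $E\|g\|\le C\ln(d+1)\,E\|X\|$ [Bizeul and Klartag, 2025, Corollary 1.6].

Since Gaussians maximize entropy for a given covariance,
$$G\ge-\tfrac12\ln\det(I-K)\ge R/2\ge0. \tag{3}$$

Translate the whitened coordinates so that $E\xi=0$. Then, up to a null set, $A=\{x:\langle a_j,x\rangle\le1\ \forall j\}$. We include the zero vector among the $a_j$. Call a matrix $B$ *$\eta$-small* if $0\preceq B\preceq I$ and
$$|B^{1/2}(a_i-a_j)|\le\eta\,|a_i-a_j|\quad\text{for all }i,j.$$

**Lemma 1** *There is $C_2\ge1$ such that the following holds. If $d\le n+1$, $0<\eta\le1/2$ and $K$ is $\eta$-small, then*

*(a) $\operatorname{tr}(BK)\le C_2\eta\ell R+1/n$ for every $\eta$-small $B$;*

*(b) $G\le C_2\ell R+1/n$.*

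*Proof.* Write $\Gamma=\mathcal N(c,I)$, and consider the gauge $\|x\|=\max_j\langle a_j,x\rangle$.

*Two estimates on the gauge.* Let $M=E\|g\|$. The vector $g$ has the law of $\Sigma^{1/2}g'+K^{1/2}g''$, for independent standard $g',g''$. Apply (F5) to $\Sigma^{-1/2}\xi$ and the gauge $\|\Sigma^{1/2}\cdot\|$. This gives $E\|\Sigma^{1/2}g\|\le C\ell\,E\|\xi\|\le C\ell$. By (F4), $E\|K^{1/2}g\|\le M/2$. Hence $M\le C\ell+M/2$.

Next, $\langle a_j,\xi\rangle$ is centered and at most $1$, so $E|\langle a_j,\xi\rangle|\le2$. It is log-concave, and its variance is at least $\frac34|a_j|^2$. Using (F4) again, we have
$$M\le C\ell,\qquad \max_j|a_j|\le C. \tag{4}$$

*Part (a).* Since $B^2\preceq B$, (F3) and (F4) give $E\|B\xi\|\le E\|Bg\|\le\eta M$. The map $x\mapsto\|Bx\|$ is $C\eta$-Lipschitz. By (F2), for any constant $p$ there is a constant $C_p$ such that $\rho=C_p\eta\ell$ satisfies
$$\Pr[\|B\xi\|>\rho]\le n^{-p}.$$

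On the facet with normal $a_j$, let $a(x)=a_j$, and let $\omega$ be surface measure multiplied by the density of $\nu$ and divided by $|a_j|$. Thus $\langle a(x),x\rangle=1$ on $\partial A$. Let $V$ be a locally Lipschitz vector field which, with its derivative, has polynomial growth. The divergence theorem gives
$$\int_{\partial A}\langle V,a\rangle\,\mathrm d\omega=E\big[\operatorname{div}V(\xi)-\langle V(\xi),\xi-c\rangle\big]. \tag{5}$$
Taking $V=x$ gives $\omega(\partial A)=R\le d$. Taking $V$ constant gives $c=\int a\,\mathrm d\omega$, so $|c|\le Cd$. Taking $V=Bx$, and setting $\phi(x)=(\|Bx\|-\rho)_+$, gives
$$\operatorname{tr}(BK)=\int\langle Bx,a\rangle\,\mathrm d\omega\le\int\|Bx\|\,\mathrm d\omega\le\rho R+\int\phi\,\mathrm d\omega.$$
Finally take $V=\phi(x)x$. We have $\phi(x)\le C|x|$ and $|\nabla\phi|\le C$, and $E|\xi|^4\le3d^2$ by (F3). Therefore
$$\int\phi\,\mathrm d\omega\le Cd\,E\big[(|\xi|+|\xi|^2)1_{[\|B\xi\|>\rho]}\big]\le Cd^2n^{-p/2}.$$
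This last $C$ does not depend on $p$, so a large enough constant $p$ makes the bound at most $1/n$.

*Part (b).* For $\rho>0$ let $\chi(\rho)=\ln E[e^{\langle c,g\rangle}1_{[g\in\rho A]}]$. The set $\{(x,\rho):x\in\rho A\}$ is convex, so $\chi$ is concave by (F1). The density of $\nu$ with respect to the law of $g$ is $e^{\langle c,x\rangle-\chi(1)}1_A(x)$. Since $E\xi=0$, it follows that $G=R/2-\chi(1)$. The substitution $g=\rho x$ gives $\chi'(1)=d-E|\xi|^2=R$.

By (4) and (F2), for some $\rho=C\ell\ge1$ the symmetric set $\rho A\cap(-\rho A)$ has standard Gaussian measure at least $1-1/(2n)$. The Gaussian average of $e^{\langle c,x\rangle}$ over a symmetric set is at least $1$, so $\chi(\rho)\ge-1/n$. Concavity now gives $-\chi(1)\le(\rho-1)R+1/n$. ∎

The next lemma describes how observations change a state.

**Lemma 2** *Start from a whitened state.*

*(a) Let $\Pi$ be an orthogonal projection and $N$ an independent Brownian motion, and observe the process $\Pi(t\xi+N_t)$. At time $\tau=1+t$, the conditional law of $\xi$ is a state whose Gaussian has precision matrix $I+t\Pi$. Whiten it by $(I+t\Pi)^{1/2}$. Then, up to local martingales,*
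$$\mathrm dR=\operatorname{tr}\big(\Pi(K^2-K)\big)\frac{\mathrm d\tau}{\tau},\qquad \mathrm dG=-\tfrac12\operatorname{tr}(\Pi K)\frac{\mathrm d\tau}{\tau}.$$

*(b) Let $u$ be a unit vector and $d\ge2$. Conditioning on $\langle u,\xi\rangle$ gives almost surely a state of dimension $d-1$, whose parameters satisfy*
$$ER'\le R,\qquad EG'\le G-\tfrac12u^\top Ku.$$

*Proof.* (a) Bayes' rule gives the form of the conditional law. Let $p_t$, $m_t$ and $S_t$ be its density, mean and covariance in the initial coordinates. The filtering equation of stochastic localization is
$$\mathrm dp_t(x)=p_t(x)\langle x-m_t,\Pi\,\mathrm d\widetilde N_t\rangle,$$
where $\widetilde N$ is a Brownian motion. By Itô's formula, $S_t$ has drift $-S_t\Pi S_t$ and $\mathrm{Ent}(p_t)$ has drift $-\frac12\operatorname{tr}(\Pi S_t)$.

Put $J=I+t\Pi$, so that $\Sigma=J^{1/2}S_tJ^{1/2}$ and $R=d-\operatorname{tr}(JS_t)$. The drift of $R$ is
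$$-\operatorname{tr}(\Pi S_t)+\operatorname{tr}(JS_t\Pi S_t)=\operatorname{tr}\big(\Pi(\Sigma^2-\Sigma)\big)/\tau,$$
and $\Sigma^2-\Sigma=K^2-K$. The entropy of the Gaussian has derivative $-\operatorname{tr}\Pi/(2\tau)$. So $G$ has drift $-\operatorname{tr}(\Pi(I-\Sigma))/(2\tau)$.

(b) The bound on $G'$ follows from the chain rule for entropy and
$$\mathrm{Ent}(\langle u,\xi\rangle)\le\tfrac12\ln\big(2\pi e(1-u^\top Ku)\big).$$
For $R'$, apply (a) with $\Pi=uu^\top$. The process $R_t$ is bounded and $K^2\preceq K$, so $ER_t\le R$. Also $u^\top S_tu\le1/(1+t)$, so $R_t\ge d-1-\operatorname{tr}S_t$.

The whole observed path is equivalent to $\langle u,\xi\rangle$ together with independent noise. By $L^2$ convergence of the martingale $m_t$,
$$E\operatorname{tr}S_t\longrightarrow E\operatorname{tr}\mathrm{Cov}(\xi\mid\langle u,\xi\rangle)=d-1-ER'.$$
Hence $ER'\le R$. ∎

### 6.2 What one leaf reveals

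**Lemma 3** *Let $A\subseteq\mathbb R^n$ be a $k$-sparse polyhedron with nonempty interior. Condition the standard Gaussian vector $(\sqrt n\,\zeta,Z_1,\dots,Z_n)$, indexed by $0,\dots,n$, on $W\in A$. Let $K^\circ$ and $G^\circ$ be the parameters of this state. For a suitable $C_1$,*
$$nK^\circ_{00}\le\Lambda(G^\circ+1).$$

*Proof.* Put
$$\eta=\frac1{2C_2\ell^2},\qquad\beta=\frac{\eta^2}{2k},\qquad\tau^*=\beta n.$$
It suffices to prove $nK^\circ_{00}\le C\ell^2(G^\circ+1)/\beta$. If $\tau^*\le1$, this follows from (3). So assume $\tau^*>1$.

*The process.* Time $\tau$ runs from $1$ to $\tau^*$, and all indices $1,\dots,n$ are initially *free*. While $i$ is free, we observe $(\tau-1)Z_i+N_i(\tau-1)$, where the $N_i$ are independent Brownian motions. To *freeze* $i$ at a time $\tau_i$ is to observe $W_i$ exactly and stop the noisy observation of $Z_i$.

Given the observations, the law of $\zeta$ and the free $Z_i$ is a state. Its Gaussian has independent coordinates, with precision $\tau$ for each free $Z_i$ and precision
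$$\lambda=n+\sum_{i\text{ frozen}}\tau_i$$
for $\zeta$. Indeed, a frozen index contributes a Gaussian factor of precision $\tau_i$ in $Z_i=W_i-\zeta$.

Use the whitened coordinates $\xi_0=\sqrt\lambda\,\zeta$ and $\xi_i=\sqrt\tau Z_i$. For free $i$,
$$W_i=\langle u_i,\xi\rangle/\sqrt\tau,\qquad u_i=e_i+\kappa e_0,\qquad\kappa^2=\tau/\lambda\le\beta.$$
The rule is to freeze a free index $i$ as soon as $u_i^\top Ku_i\ge\beta$. We freeze one index at a time and update the state after each. There are at most $n$ freezes.

Between freezes, Lemma 2(a) applies with $\Pi=I-e_0e_0^\top$, since $\mathrm d\tau/\tau$ is unchanged by rescaling time. We write $R_\tau,G_\tau$ for the values after all freezes at time $\tau$.

*The state stays regular.* Each constraint normal is a combination of at most $k$ of the free $u_i$. So each difference $z=a_j-a_{j'}$ has the form $\sum_{i\in S}z_iu_i$, where $S$ has at most $2k$ elements and the $z_i$ are coordinates of $z$. Thus $\sum_{i\in S}|z_i|\le\sqrt{2k}\,|z|$. When no freeze is due,
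$$|K^{1/2}z|\le\sqrt\beta\sum_{i\in S}|z_i|\le\eta|z|,\qquad|z_0|\le\kappa\sum_{i\in S}|z_i|\le\eta|z|.$$
Hence $K$ and $e_0e_0^\top$ are both $\eta$-small, and Lemma 1 gives
$$\operatorname{tr}K^2+K_{00}\le R/\ell+2/n,\qquad G\le C_2\ell R+1/n. \tag{6}$$
In particular, $R$ and $G$ are bounded between freezes, so the local martingales in Lemma 2(a) are true martingales there.

*Decay of $R$.* We have $\operatorname{tr}(\Pi(K^2-K))\le\operatorname{tr}K^2+K_{00}-R$. By (6), the drift of $\tau^{1-1/\ell}R_\tau$ is therefore at most $2/n$. By Lemma 2(b), a freeze does not increase this quantity in conditional expectation. Its initial value is at most $2G^\circ$ by (3). Since $\tau\le n$, we have $\tau^{1/\ell}\le e$. For all $\tau\in[1,\tau^*]$ it follows that
$$E[\tau R_\tau]\le2e(G^\circ+1),\qquad E[\tau G_\tau]\le C\ell(G^\circ+1), \tag{7}$$
where the second bound uses (6).

*Cost of the freezes.* The drift of $\tau G_\tau$ is at most $G_\tau$. Since $|u_i|^2\le2$, Lemma 2(b) shows that freezing $i$ lowers $\tau G$ by at least $\beta\tau_i/4$ in conditional expectation. As $G\ge0$, (7) gives
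$$\frac\beta4\,E\sum_{i\text{ frozen}}\tau_i\le G^\circ+\int_1^{\tau^*}EG_\tau\,\mathrm d\tau\le C\ell^2(G^\circ+1). \tag{8}$$

*Conclusion.* Let $\lambda$ and $K$ take their values at time $\tau^*$. By the law of total variance,
$$1-K^\circ_{00}=n\operatorname{Var}(\zeta\mid W\in A)\ge E\Big[\frac n\lambda(1-K_{00})\Big]\ge1-\frac{E[\lambda-n]}n-ER_{\tau^*}.$$
Thus $nK^\circ_{00}\le E\sum_i\tau_i+E[\tau^*R_{\tau^*}]/\beta$. Bounds (7) and (8) finish the proof. ∎

### 6.3 Proofs of the main statements

**Proof of Theorem 3.** We may assume that $A$ has nonempty interior. For $\theta\in\mathbb R$ and $v>0$, let
$$F(\theta,v)=\ln\Pr[\theta\mathbf 1+\sqrt v\,W\in A].$$
Let $\xi,K,G$ belong to the state of Lemma 3 for the $k$-sparse polyhedron $(A-\theta\mathbf 1)/\sqrt v$.

The number $e^F$ is the measure of a fixed polyhedron of $\mathbb R^{n+1}$ under $\mathcal N(\theta\sqrt n\,e_0,vI)$. Differentiating this density, and computing $\mathrm{Ent}(\nu)$ directly, gives
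$$v\,\partial_\theta^2F=-nK_{00},\qquad v\,\partial_vF=\tfrac12\big(E|\xi|^2-n-1\big),\qquad G=-F-v\,\partial_vF.$$
For $U=v(F-1)$, Lemma 3 therefore reads
$$\partial_\theta^2U\ge\Lambda\,\partial_vU.$$

With $g\sim\mathcal N(0,1)$, consider
$$t\mapsto E\,U\big(\sqrt t\,g,\ 1+\alpha-\Lambda t/2\big),\qquad0\le t\le2r^2.$$
Its derivative is $\frac12E[\partial_\theta^2U-\Lambda\partial_vU]\ge0$. To justify differentiating, note that $|\partial_\theta^2U|\le n$, so $|F|=O(1+\theta^2)$ locally uniformly in $v$. Also, Jensen's inequality applied to $e^{|\xi|^2/4}$ gives $E|\xi|^2\le C(n+|F|)$, which controls $\partial_vF$.

Comparing the two endpoints,
$$E\,F(\sqrt2\,rg,1)\ge(1+\alpha)F(0,1+\alpha)-\alpha.$$
The function $\psi(\theta)=\frac12(F(\theta,1)+F(-\theta,1))$ is even and concave, and $E|\sqrt2\,rg|=2r/\sqrt\pi\ge r$. So the left side equals $E\psi(|\sqrt2\,rg|)\le\psi(r)$. Exponentiating gives (2). ∎

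**Proof of Theorem 1.** Put $C_0=2560\,C_1$, $b=8\sqrt\ell$ and $r=2\gamma b$. Then
$$\alpha=\Lambda r^2=C_0k\gamma^2\ell^7/10\le1.$$
Let $y$ be a uniform sign independent of $W$, let $X=W+yr\mathbf 1$, and let $\mathcal B=[-b,b]^n$. The coordinates of $\sqrt{1+\alpha}\,W$ have variance at most $4$. So this vector lies in $\mathcal B$ with probability at least $1-2n^{-7}\ge0.99$.

Take any $k$-ODT, with leaves $A_1,\dots,A_s$. Each $A_j\cap\mathcal B$ is a $k$-sparse polyhedron. Put $p_j^\pm=\Pr[W\pm r\mathbf 1\in A_j\cap\mathcal B]$. Theorem 3 and the convexity of $q\mapsto q^{1+\alpha}$ give
$$\sum_j\sqrt{p_j^+p_j^-}\ge0.99^{1+\alpha}(es)^{-\alpha}\ge0.98\,(es)^{-\alpha}. \tag{9}$$
By Cauchy–Schwarz, the square of the left side is at most $2\sum_j\min(p_j^+,p_j^-)$. Hence
$$\Pr[\text{the tree errs on }(X,y)\text{ and }X\in\mathcal B]\ge\tfrac12\sum_j\min(p_j^+,p_j^-)\ge0.24\,(es)^{-2\alpha}.$$

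Since $\bar W\sim\mathcal N(0,2/n)$, we have $\Pr[y\bar X<\gamma b]\le e^{-n\gamma^2b^2/4}\le\epsilon^{16}$. Let $\mathcal D$ be the law of $(X/b,y)$ given that $X\in\mathcal B$ and $y\bar X\ge\gamma b$. Every sample from $\mathcal D$ lies in $[-1,1]^n$ and has margin $\gamma$. Under $\mathcal D$, every $k$-ODT with $s$ leaves has error at least $0.24(es)^{-2\alpha}-\epsilon^{16}$.

Let $s_0=\epsilon^{-1/(10\alpha)}$. Trees with at most $s_0$ leaves form a class of finite VC dimension. So some finite sample from $\mathcal D$, with uniform weights, estimates all their errors within $\epsilon$. If such a tree has error at most $\epsilon$ on this sample, then
$$(es)^{-2\alpha}\le10\epsilon\le\sqrt\epsilon.$$
This excludes $s=1$, because $e^{-2}>0.1$. For $s\ge2$ we have $\ln(es)\le\frac52\ln s$, and so $s\ge s_0$. Thus every tree with error at most $\epsilon$ has $s\ge s_0$, which is (1). ∎

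**Proof of Corollary 2.** Reflect the variables so that every $E[f(Z)Z_i]$ is nonnegative. Let $p(\theta)=Ef(Z+\theta\mathbf 1)$. The sum to be bounded is $p'(0)$, and
$$|p''|\le E\Big|\Big(\sum_{i\le n}Z_i\Big)^2-n\Big|\le\sqrt2\,n.$$
Add unused variables to reach dimension $n^2$, and define $W$, $\zeta$ and $\Lambda$ in that dimension. Then $E|\zeta|\le1/n$, so $p'(0)\le Ep'(\zeta)+\sqrt2$.

Sum (2) over the leaves, as in (9) but without the box. The laws of the leaves reached by $W+r\mathbf 1$ and by $W-r\mathbf 1$ have Hellinger affinity at least $(es)^{-\alpha}$. Their total variation distance is therefore at most
$$\sqrt{1-(es)^{-2\alpha}}\le r\sqrt{2\Lambda\ln(es)}.$$
So $E[p(\zeta+r)-p(\zeta-r)]\le2r\sqrt{2\Lambda\ln(es)}$. Letting $r\to0$ gives $Ep'(\zeta)\le\sqrt{2\Lambda\ln(es)}$. ∎

**Proof of Theorem 2.** We use the potential $\sum_{\text{leaves}}2\sqrt{w^+w^-}$ of [Kearns and Mansour, 1999], where $w^\pm$ are the weights of the two classes in a leaf. The choice of threshold is a reverse data processing argument in the style of [Pensia *et al.*, 2024].

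At a leaf containing both classes, let $P$ and $Q$ be the normalized distributions of the positive and negative examples. Starting from $(P+Q)/2$, call the weak learner $k$ times. Scale each answer $h$, and flip its sign if needed, so that $|h|\le1$ on the leaf and $E_w[yh]\ge\gamma$. Then reweight the examples by $e^{-\gamma yh}$. By convexity,
$$E_we^{-\gamma yh}\le\cosh\gamma-\gamma\sinh\gamma\le e^{-\gamma^2/2}.$$
Put $H=\gamma\sum h$ and $\Delta=k\gamma^2/3$. Then
$$E_P[1-e^{-H}]+E_Q[1-e^{H}]\ge2\big(1-e^{-k\gamma^2/2}\big)\ge2\Delta.$$

One of the regions $H>0$ and $H<0$ contributes at least $\Delta$ to the left side. By symmetry, assume it is the first. With $p(t)=P(H>t)$ and $q(t)=Q(H>t)$, this says
$$\int_0^\infty\big(e^{-t}p(t)-e^tq(t)\big)\,\mathrm dt\ge\Delta.$$
Let $\delta=\max_t(\sqrt{p(t)}-\sqrt{q(t)})^2$. Then
$$p\le(\sqrt q+\sqrt\delta)^2\le e^{2t}q+\frac{\delta}{1-e^{-2t}},$$
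so the integrand is at most $\min\{1,\delta/(2\sinh t)\}$. Splitting the integral at $\Delta/2$ gives $\Delta\le\Delta/2+\frac\delta2\ln\coth(\Delta/4)$. Hence
$$\delta\ge\delta_0:=\Delta/\ln(5/\Delta).$$

Splitting the leaf at the best threshold multiplies its potential by
$$\sqrt{pq}+\sqrt{(1-p)(1-q)}\le1-\delta_0/2.$$
After $D$ levels, the potential is strictly below $e^{-D\delta_0/2}$. With leaf values $\frac12\ln(w^+/w^-)$, the exponential loss of the tree equals its potential, as in Theorem 2 of [Henry *et al.*, 2007]. The strict inequality allows finite values at pure leaves.

Finally, build $T$ such trees in turn, each on the exponential weights left by the previous ones. The losses multiply, so the error of the sum is at most $e^{-TD\delta_0/2}\le\epsilon$. ∎
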